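# Independence-Preserving Opinion Pools for Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which coherent choice functions respect all the independence judgements shared by finitely many experts. The experts hold linearly independent atomless probability measures with the same null events, and the pool must be non-degenerate: it gives some event and its complement positive lower probability. We assume no pooling formula, no Pareto condition and no continuity. Our answers hold up to infinitesimals. Preserving S-independence forces E-admissibility over a subset of the experts. Preserving epistemic independence forces the pool's lower prevision to be a minimum of expectiles of individual experts. Preserving its gamble-wise strengthening forces the whole choice function to be represented by such minima. For epistemic independence we also obtain a normal form for the whole choice function, provided that the pool accepts one non-trivial probability on which the experts agree, or that evidence can single out each expert. As a consequence, for each of the three concepts we classify the non-degenerate rules for pooling positive mass functions on finite spaces that preserve it and commute with marginalization.

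**Keywords:** choice function, set of desirable gamble sets, opinion pooling, epistemic independence, S-independence, expectile

## 1. Introduction

Experts who disagree about probabilities often agree that two variables have nothing to do with each other. It is natural to want their pooled opinion to respect such judgements [10], but with precise probabilities this is hard to achieve. Weighted averaging generally fails [11]. Genest and Wagner [9] showed that on a space with at least five points, a rule that pools state by state and then normalizes can preserve independence only by copying one expert.

Imprecise pools offer a way out. The set of the experts' measures retains their common independences element by element [8], and its convex hull retains them in a weaker sense [16]. Those results provide examples. As far as we know, the range of all imprecise pools that preserve independence has not been determined.

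Choice functions are a suitable setting for this question, since they cover sets of desirable gambles, lower previsions and non-convex sets of probabilities. Van Camp, Blackwell and Konek [17] name pooling as a reason to study independence for choice functions, and they consider three concepts. These are epistemic independence, a strengthening of it that we will call *gamble-wise* independence, and the S-independence of [5, 15].

We answer the pooling question for these three concepts. We fix a single panel of experts, with linearly independent atomless measures that share their null events, and consider any coherent pool that gives some event and its complement positive lower probability. Up to infinitesimals, we find the following.

- If the pool preserves epistemic independence, then it accepts a gamble exactly when, for each expert in some coalition, the ratio of expected gain to expected loss exceeds a threshold attached to that expert (Theorem 7). Under either of two further conditions, we also describe all its non-binary choices (Theorem 9).
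- If it preserves gamble-wise independence, then it is represented by a collection of these gain–loss tests (Theorem 10).
- If it preserves S-independence, then it is E-admissibility over a coalition of the experts (Theorem 11).

Conversely, each of these models preserves the concept in question. Theorem 13 transfers the classification to non-degenerate rules on finite spaces that commute with marginalization. Corollary 14 derives from it an oligarchy theorem for experts who themselves report finitely generated choice functions.

Section 2 fixes the framework, and the new results start in Section 3. The proofs follow the references.

## 2. Panels and Sets of Desirable Gamble Sets

**Definition 1 (Panel)** *A* panel *is a tuple $P=(P_1,\dots,P_n)$ of linearly independent, atomless, countably additive probability measures on a measurable space $\Omega$, all with the same null events. It is* separated *if for every $i$ and $\varepsilon>0$ there is an event $B$ with $P_l(B)<\varepsilon P_i(B)$ for all $l\neq i$.*

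Linearly independent positive mass functions on a finite space become a panel once we add a continuous randomizer on which all experts agree. The normal distributions on $\mathbb R^n$ with identity covariance and the unit vectors as means form a separated panel.

We fix a panel and work modulo its null events. A *variable* is a measurable map with finitely many values, and its *cells* are its non-null level sets. A *gamble* is a real-valued variable. The gambles form a linear space $\mathscr L$, and $\mathscr L_{>0}$ contains those that are non-negative and non-zero. We write $f^+$ and $f^-$ for the positive and negative parts of $f$, and $\mathbb I_B$ for the indicator of $B$.

The vectors $P(f)$ and $P(B)$ in $\mathbb R^n$ list the experts' expectations and probabilities. We multiply and divide vectors componentwise, and let $\mathbb T:=(0,\infty)^n$ and $\mathbf 1:=(1,\dots,1)$. Atomlessness enters through the following form of Lyapunov's theorem, a tool that Mongin [13] used to derive linear pooling from Pareto conditions.

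**Theorem 2 (Dvoretzky, Wald and Wolfowitz [7])** *Consider finitely many atomless finite measures, an event $B$, and non-negative gambles $g_1,\dots,g_m$ with sum at most $\mathbb I_B$. There are disjoint events $B_1,\dots,B_m\subseteq B$ such that $Q(B_l)=Q(g_l)$ for every $l$ and each of these measures $Q$.*

**Choice Models** A set of desirable gambles $D\subseteq\mathscr L$ is *coherent* if it includes $\mathscr L_{>0}$, excludes $0$, and is closed under addition and positive scaling.

A set of desirable gamble sets $K$ is a collection of finite subsets of $\mathscr L$. The statement $A\in K$ means that some member of $A$ is preferred to $0$. The associated choice function rejects $f$ from a menu $A$ when $\{g-f:g\in A\}\in K$. Following [4], $K$ is *coherent* if:

- it excludes $\{0\}$ and contains $\{f\}$ for all $f$ in $\mathscr L_{>0}$;
- it is closed under deleting $0$ and under taking finite supersets;
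- with $A$ and $B$ it contains every set $\{\lambda_{f,g}f+\mu_{f,g}g:f\in A,g\in B\}$, where each pair $(\lambda_{f,g},\mu_{f,g})$ is non-negative and non-zero.

We let $D_K:=\{f:\{f\}\in K\}$ and $K_D:=\{A:A\cap D\ne\emptyset\}$.

**Theorem 3 (Representation [4, Theorem 9])** *$K$ is coherent if and only if $K=\bigcap_{D\in\mathbf D}K_D$ for a non-empty collection $\mathbf D$ of coherent sets of desirable gambles. The largest such collection is $\mathbf D(K):=\{D\text{ coherent}:K\subseteq K_D\}$.*

In particular, a set in a coherent $K$ stays in $K$ when we scale its members by positive constants or add elements of $D_K$ to them.

**Lower Previsions** For coherent $D$, let $\mathscr M(D)$ be the convex set of linear functionals $Q$ that are non-negative on $D$ and satisfy $Q(1)=1$. These are expectations of finitely additive probabilities. The lower envelope theorem [18, Section 3.3.3] says that
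$$\underline P_D(f):=\sup\{a\in\mathbb R:f-a\in D\}=\min_{Q\in\mathscr M(D)}Q(f).$$
The lower prevision of a coherent $K$ is $\underline P_K:=\underline P_{D_K}$.

**Definition 4 (Pool)** *A* pool *is any coherent set of desirable gamble sets $K$. It is* non-degenerate *if $\underline P_K(\mathbb I_F)>0$ and $\underline P_K(\mathbb I_{F^c})>0$ for some event $F$. It is* calibrated *if there are an event $H$ and a number $a\in(0,1)$ with $P(H)=a\mathbf 1$ and $\underline P_K(\mathbb I_H)\ge a$.*

*Two pools* agree up to infinitesimals, *written $K\approx K'$, if for all $A$ and all $\varepsilon>0$*
$$A\in K\Rightarrow A+\varepsilon\in K'\quad\text{and}\quad A\in K'\Rightarrow A+\varepsilon\in K.$$

Here $A+\varepsilon:=\{f+\varepsilon:f\in A\}$. The relation $\approx$ is an equivalence, and equivalent pools have the same lower prevision. Non-degeneracy asks for one event that is credibly indeterminate in the terminology of [5].

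## 3. Preserving Independence

Two variables, or events, are *unanimously independent* if they are independent under every $P_i$. We apply the three concepts of [17, Sections 5 and 6] to all such pairs.

**Definition 5 (Independence preservation)** *Let $X$ and $Y$ range over all unanimously independent pairs of variables, and $A$ over the finite sets of gambles that are functions of $Y$. A pool $K$ preserves*

- epistemic independence *if $A\in K\Leftrightarrow\{\mathbb I_Ef:f\in A\}\in K$ for every non-null event $E$ determined by $X$;*
- gamble-wise independence *if $A\in K\Leftrightarrow\{\mathbb I_{E_f}f:f\in A\}\in K$ for all non-null events $E_f$ determined by $X$;*
- S-independence *if $\{f_E-\sum_{G\in\mathscr P}\mathbb I_Gf_G+\varepsilon:E\in\mathscr P\}\in K$ for all partitions $\mathscr P$ determined by $X$, all gambles $f_E$ that are functions of $Y$, and all $\varepsilon>0$.*

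The first condition says that learning about $X$ leaves choices about $Y$ unchanged. The second, which is [17, Equation (9)], lets each gamble be called off on its own event, and it implies the first. The third says that the pool will not pay to observe $X$ before choosing a gamble on $Y$.

None of these conditions mentions the numerical values of the experts' probabilities. Our first result shows that these values nevertheless control the pool. For a tuple $\mathbf f=(f_1,\dots,f_k)$ of gambles, let $[\mathbf f]:=\{f_1,\dots,f_k\}$. We write $\mathbf f\simeq\mathbf f'$ if there is some $t$ in $\mathbb T$ such that
$$P(\mathbf f'=y)=t\,P(\mathbf f=y)\quad\text{for all }y\in\mathbb R^k\setminus\{0\}.\tag{1}$$
For non-zero tuples, this says that each expert gives them the same distribution conditional on their being non-zero.

**Theorem 6 (Neutrality)** *A pool $K$ preserves epistemic independence if and only if $[\mathbf f]\in K\Leftrightarrow[\mathbf f']\in K$ whenever $\mathbf f\simeq\mathbf f'$.*

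Pooling theorems usually postulate that the pool treats alike whatever every expert treats alike. Here that property is a consequence of independence preservation.

## 4. Binary Choice

Call a set of desirable gambles $D$ *neutral* if $f\in D\Leftrightarrow f'\in D$ whenever $f\simeq f'$. By Theorem 6, $D_K$ is neutral for every pool $K$ that preserves epistemic independence.

A *threshold vector* is a non-zero $c\in\mathbb R^n$ whose entries are each either $0$ or at least $1$. Its *coalition* is $\{i:c_i\geq1\}$, and its *gain–loss test* is
$$D_c:=\{f\in\mathscr L:P_i(f^+)>c_iP_i(f^-)\text{ for all }i\}.$$
The conditions for experts outside the coalition are redundant. For $c_i\ge1$ the functional $P_i(f^+)-c_iP_i(f^-)=P_i(f)-(c_i-1)P_i(f^-)$ is superlinear, so $D_c$ is coherent. It is neutral because Equation (1) multiplies both sides of the $i$th condition by $t_i$. Apart from the treatment of ties, these are the only non-vacuous possibilities.

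**Theorem 7 (Gain–loss tests)** *For every coherent and neutral $D\neq\mathscr L_{>0}$ there is a threshold vector $c$ such that*
$$D_c\subseteq D\subseteq\{f:P_i(f^+)\ge c_iP_i(f^-)\text{ for all }i\}.$$
*Consequently, every non-degenerate pool $K$ that preserves epistemic independence satisfies*
$$\underline P_K(f)=\min_{i:\,c_i\geq1}\mathrm{ex}_i(f)$$
*for some threshold vector $c$, where $\mathrm{ex}_i(f)$ is the unique $a$ with $P_i((f-a)^+)=c_iP_i((f-a)^-)$. If $K$ is calibrated, then $c\in\{0,1\}^n$.*

The number $\mathrm{ex}_i(f)$ is an expectile of $f$ under $P_i$. It is also the lower prevision of the constant odds-ratio model around $P_i$ [18, Section 2.9.4], and the underlying gain–loss ratio is familiar from asset pricing [2]. For $c_i=1$ it equals $P_i(f)$. So the credal set $\mathscr M(D_K)$ of a calibrated pool in Theorem 7 is the convex hull of a coalition, which is a converse to the positive result of [16].

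The case $n=1$ has close predecessors. Wasserman [19] characterizes density ratio neighbourhoods by their invariance under updating and marginalization. Expectiles have been singled out among law-invariant coherent risk measures by elicitability and by convex level sets [6, 20], and Bellini et al. [1] derive a two-measure variant from an axiom about disappointment. Theorem 7 assumes none of these properties, and it also determines how several experts can be combined: each one with any influence holds a separate veto.

## 5. Non-Binary Choice under Epistemic Independence

Theorem 7 leaves room for many different choice functions. They are built from the following objects.

**Definition 8 (Template)** *A* template *$\Gamma$ consists of a number $k\ge1$ and non-empty finite sets $\Gamma_1,\dots,\Gamma_n\subseteq[0,\infty)^k$, such that for every $j\le k$ there is some $i$ with $z_j>0$ for all $z\in\Gamma_i$. It is* linear *if every $\Gamma_i$ is a singleton.*

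*Given $t\in\mathbb T$ and variables $Z_i=(Z_{i1},\dots,Z_{ik})$ with values in the convex hull of $\Gamma_i$, the corresponding* instance *of $\Gamma$ is the coherent set of desirable gambles*
$$\Big\{f:\sum_{i=1}^nt_iP_i(Z_{ij}f)>0\text{ for all }j\le k\Big\}.$$
*We let $K_\Gamma$ be the pool represented by all instances of $\Gamma$.*

An instance is a committee of $k$ probability measures, each a mixture of reweighted expert opinions. The set $\Gamma_i$ limits how the committee members may jointly reweight expert $i$. The vector $t$, which fixes the overall weight of each expert, is unrestricted.

**Theorem 9 (Normal form)** *The intersection of any non-empty family of pools $K_\Gamma$ preserves epistemic independence. Conversely, let $K$ be a non-degenerate pool that preserves epistemic independence, and assume that*

*(a) the panel is separated, or*

*(b) $K$ is calibrated.*

*Then $K\approx\bigcap_{\Gamma\in\mathscr T}K_\Gamma$ for a non-empty family $\mathscr T$ of templates. In case (b), these can be taken to be linear.*

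**Example 1** Let $n=k=2$, $\Gamma_1=\{(1,1)\}$ and $\Gamma_2=\{(1,\rho)\}$ with $\rho\ge1$. The instances test a gamble against $P_1+\tau P_2$ and $P_1+\rho\tau P_2$, where $\tau>0$ is arbitrary. For $\rho=1$ we obtain E-admissibility over all proper mixtures of the two experts.

If $P(f)=(a,-1)$ and $P(g)=(-1,1)$, then an instance contains $f$ when $\rho\tau<a$ and contains $g$ when $\tau>1$. Hence $\{f,g\}\in K_\Gamma\Leftrightarrow a>\rho$. This gives a continuum of calibrated pools that preserve epistemic independence. They all have the lower prevision $\min\{P_1,P_2\}$, but no two agree up to infinitesimals.

## 6. Contrasting Gamble-Wise Independence with S-Independence

The other two concepts leave less freedom, and their classification needs neither separation nor calibration.

**Theorem 10 (Gamble-wise independence)** *For every non-empty set $\mathscr C$ of threshold vectors, $\bigcap_{c\in\mathscr C}K_{D_c}$ preserves gamble-wise independence. Every non-degenerate pool $K$ that preserves gamble-wise independence agrees up to infinitesimals with such an intersection. If $K$ is calibrated, then $\mathscr C\subseteq\{0,1\}^n$.*

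So only finitely many calibrated pools remain, up to infinitesimals. Each is given by a family of coalitions, and finds $A$ desirable when every coalition in the family can agree on a member of $A$ with positive expectation. The coalitions of size $r$ give E-admissibility for $r=1$, maximality for $r=n$, and intermediate criteria otherwise.

**Theorem 11 (S-independence)** *A non-degenerate pool $K$ preserves S-independence if and only if, for some non-empty $S\subseteq\{1,\dots,n\}$,*
$$K\approx K_S:=\{A:(\forall i\in S)(\exists f\in A)\,P_i(f)>0\}.$$

De Bock and De Cooman [5] discovered that S-irrelevance leads to E-admissibility with factorizing probabilities, and the first step of our proof adapts that idea. What Theorem 11 adds is that the probabilities involved must be the experts' own. This rests on a fact about precise pools.

**Proposition 12 (Dictatorship on one panel)** *Let $Q$ be a finitely additive probability that vanishes on null events and is not $\{0,1\}$-valued. If $Q(E\cap F)=Q(E)Q(F)$ for all unanimously independent events $E$ and $F$, then $Q=P_i$ for some $i$.*

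This reaches the conclusion of Genest and Wagner [9] on a single panel, without a pooling formula. For $n=1$ it is essentially the theorem of Chen, Rubin and Vitale [3] that an atomless probability is determined by its independent events.

**Example 2** Linear independence cannot be dropped here. Suppose that $P_1\neq P_2$ and $P_3=(P_1+P_2)/2$. If $E$ and $F$ are independent under $P_1$ and $P_2$, their covariance under $\lambda P_1+(1-\lambda)P_2$ is
$$\lambda(1-\lambda)\big(P_1(E)-P_2(E)\big)\big(P_1(F)-P_2(F)\big).$$
If this vanishes for $\lambda=1/2$, it vanishes for all $\lambda$. Every mixture therefore preserves the unanimous independences of these three experts.

## 7. Pooling Rules on Finite Spaces

On one finite space, the experts may share no non-trivial independence judgement. The classification returns once we require consistency across spaces, in the spirit of McConway [12].

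A *profile* is an $n$-tuple $p$ of strictly positive mass functions on a finite set, with no requirement of linear independence. A *rule* $\Phi$ assigns to every profile a coherent set of desirable gamble sets on the same finite set. We say that $\Phi$

- *commutes with marginalization* if $A\in\Phi(\pi p)\Leftrightarrow\{f\circ\pi:f\in A\}\in\Phi(p)$ for every surjection $\pi$, where $\pi p$ is the image profile;
- *preserves* one of our three concepts if $\Phi(p)$ satisfies the corresponding condition of Definition 5 for every $p$;
- is *non-degenerate* if $\Phi(p)$ is non-degenerate when all experts assign the uniform mass function to a two-element set.

The formulas for $K_\Gamma$, $D_c$ and $K_S$ make sense for every profile.

**Theorem 13 (Pooling rules)** *The formulas $\bigcap_{\Gamma\in\mathscr T}K_\Gamma$, $\bigcap_{c\in\mathscr C}K_{D_c}$ and $K_S$ define rules that commute with marginalization and preserve epistemic, gamble-wise and S-independence, respectively.*

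*Conversely, every non-degenerate rule that commutes with marginalization and preserves one of these concepts agrees up to infinitesimals, on every profile, with the corresponding formula. The non-empty parameter set $\mathscr T$, $\mathscr C$ or $S$ depends on neither the space nor the profile.*

**Imprecise Experts** Call a set of desirable gamble sets on a finite space *finitely generated* if it is represented by finitely many sets of the form $\{f:(\forall q\in M)\,q(f)>0\}$, with each $M$ a non-empty finite set of strictly positive mass functions.

**Corollary 14 (Oligarchy)** *Let $\Phi$ assign a coherent set of desirable gamble sets to every $n$-tuple of finitely generated ones, on every finite space. Suppose that $\Phi$ commutes with marginalization along surjections, that $\Phi(K,\dots,K)=K$, and that its output makes two variables gamble-wise independent whenever all its inputs do. Then there is a non-empty $S$ such that $\Phi(K_1,\dots,K_n)\approx\bigcap_{i\in S}K_i$ for all inputs.*

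## 8. Discussion

For a given pair of variables, epistemic irrelevance and S-irrelevance are incomparable [17]. As requirements on a non-degenerate pool of a panel, however, the three independence concepts form a chain, up to infinitesimals. S-independence leaves only the choice of a coalition. Gamble-wise independence allows a family of coalitions, with thresholds that express caution. Epistemic independence allows a continuum of further pools, which differ from these only in their non-binary choices.

Several cases remain outside the classification. We have no normal form for the non-binary choices of an uncalibrated pool that preserves only epistemic independence on a panel that is not separated, although Theorems 6 and 7 apply to it. We have not described how ties can be broken, nor treated degenerate pools. For a single linearly dependent panel, Example 2 shows that the answer depends on the geometry of the experts' opinions.

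## Supplementary Material: Proofs

An event $E$ *cuts* a variable in proportion $e\in[0,1]^n$ if $P(E\cap C)=eP(C)$ for each of its cells $C$. Then $E$ is unanimously independent of that variable, and $P(E)=e$. We identify a number $a$ with the proportion $a\mathbf 1$. By Theorem 2, any finitely many such constant proportions with sum at most $1$ are realized by disjoint events.

Let $R:=\{P(g):g\in\mathscr L,\ g\ge0\}$. This convex cone lies in $\mathbb T\cup\{0\}$, because the experts share their null events. It has non-empty interior by linear independence. For a separated panel its closure contains the unit vectors, so $R=\mathbb T\cup\{0\}$. Given $b_1,\dots,b_m\in R$, Theorem 2 provides disjoint events with probabilities $sb_1,\dots,sb_m$ for every small enough $s>0$.

An event is *rich* if the probability vectors of its subevents span $\mathbb R^n$, and a variable is rich if all its cells are. In particular, $\Omega$ is rich. Every rich event $B$ has a *witness*: a variable that determines $B$ and whose cells inside $B$ have spanning probability vectors. An event that cuts a witness in a positive constant proportion meets $B$ in a rich event.

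**Lemma 15**

*(i) For every rich event $B$ there is some $\delta>0$ with the following property. If $N\supseteq B$ and $\max_i|e_i-\frac12|\le\delta$, then $P(N')=eP(N)$ for some $N'\subseteq N$.*

*(ii) Every variable can be made rich by redistributing its values on an event of arbitrarily small probability.*

*(iii) There are a rich variable $Z$ and a linear map $\Lambda$ from $\mathbb R^n$ to the gambles that are functions of $Z$, such that $P(\Lambda u)=u$ for all $u$ and $\Lambda\mathbf 1=1$.*

**Proof** For (i), let $C_1,\dots,C_m$ be the cells of a witness inside $B$. By Theorem 2, every $\sum_l\lambda_lP(C_l)$ with $\lambda\in[0,1]^m$ is the probability of a subevent of $B$. These vectors include a supremum-norm ball around $P(B)/2$, say of radius $\delta$. Join a subevent of $B$ with probability $P(B)/2+(e-\frac12)P(N)$ to a subevent of $N\setminus B$ with probability $P(N\setminus B)/2$.

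For (ii), choose disjoint events $H_y$, one for each value $y$, that cut a witness for $\Omega$ in a small positive constant proportion. Redefine the variable to be $y$ on $H_y$.

For (iii), apply (ii) to a witness for $\Omega$. If the change is small enough, the cell probabilities of the resulting $Z$ still span $\mathbb R^n$. So $P$ maps the functions of $Z$ onto $\mathbb R^n$, and since $P(1)=\mathbf 1$ it has a right inverse of the required kind. ∎

**Lemma 16** *Let $Z$ be a rich variable. Let $\Pi$ be a property of $k$-tuples of gambles such that $\Pi(\mathbf f)\Leftrightarrow\Pi(\mathbb I_E\mathbf f)$ whenever $E$ is non-null and unanimously independent of $(\mathbf f,Z)$. If $\mathbf f\simeq\mathbf f'$ and both vanish outside the same cell $C_0$ of $Z$, then $\Pi(\mathbf f)\Leftrightarrow\Pi(\mathbf f')$.*

**Proof** Write $\sim$ between two tuples when $\Pi$ holds for both or for neither.

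Suppose first that Equation (1) holds with $t=\mathbf 1$. Then $(\mathbf f,Z)$ and $(\mathbf f',Z)$ have the same distribution for every expert. Let $E$ cut $(\mathbf f,\mathbf f',Z)$ in proportion $\frac12$, and put $\mathbf h:=\mathbb I_E\mathbf f+\mathbb I_{E^c}\mathbf f'$. The distribution of $(\mathbf h,Z)$ is the same given $E$ as given $E^c$, so both events are unanimously independent of it. Hence
$$\mathbf f\sim\mathbb I_E\mathbf f=\mathbb I_E\mathbf h\sim\mathbf h\sim\mathbb I_{E^c}\mathbf h=\mathbb I_{E^c}\mathbf f'\sim\mathbf f'.$$

For general $t$, put $m_y:=P(\mathbf f=y)$ for $y\ne0$, and $t_s:=(1-s)\mathbf 1+st$ for $s\in[0,1]$. Say that a tuple has *type $s$* if it vanishes outside $C_0$ and takes each value $y\neq0$ with probability $t_sm_y/4$. By the first part, tuples of the same type are related by $\sim$. Cutting in proportion $\frac14$ relates $\mathbf f$ to a tuple of type $0$, and $\mathbf f'$ to one of type $1$. It therefore suffices to construct related tuples of types $s$ and $s'$ whenever $|s-s'|$ is below a fixed positive bound.

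Let $H$ cut, in proportion $\frac12$, the variable made up of $\mathbf f$, $\mathbf f'$ and witnesses for the cells $C$ of $Z$. Each $H\cap C$ is rich. Choose $\delta$ as in Lemma 15(i) for all of them. The gambles
$$g^s_y:=\tfrac12\mathbb I_{H^c}\big((1-s)\mathbb I_{\{\mathbf f=y\}}+s\mathbb I_{\{\mathbf f'=y\}}\big),\qquad y\neq0,$$
satisfy $P(g_y^s)=t_sm_y/4$ and $\sum_y(g^s_y+g^{s'}_y)\le\mathbb I_{C_0\setminus H}$. Theorem 2 gives disjoint events $B_y,B'_y\subseteq C_0\setminus H$ such that $\mathbf h:=\sum_yy\mathbb I_{B_y}$ has type $s$ and $\mathbf h':=\sum_yy\mathbb I_{B'_y}$ has type $s'$.

Let $e:=t_s/(t_s+t_{s'})$. By uniform continuity, $e$ is within $\delta$ of $\frac12$ once $|s-s'|$ is below a fixed bound. The cells of $(\mathbf h+\mathbf h',Z)$ are the events $B_y\cup B'_y$ and the events $N_C:=C\cap\{\mathbf h+\mathbf h'=0\}\supseteq H\cap C$. Choose $N'_C\subseteq N_C$ with probability $eP(N_C)$. Then $E:=\bigcup_yB_y\cup\bigcup_CN'_C$ cuts $(\mathbf h+\mathbf h',Z)$ in proportion $e$, so
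$$\mathbf h=\mathbb I_E(\mathbf h+\mathbf h')\sim\mathbf h+\mathbf h'\sim\mathbb I_{E^c}(\mathbf h+\mathbf h')=\mathbf h'.\qquad∎$$

**Proof [Proof of Theorem 6]** If $E$ is non-null and unanimously independent of $\mathbf f$, then $\mathbf f\simeq\mathbb I_E\mathbf f$ with $t=P(E)$. This gives sufficiency. For necessity, apply Lemma 16 with a constant $Z$ to the property $[\mathbf f]\in K$. ∎

**Proof [Proof of Theorem 7]** We will (i) reduce $D$ to a cone $G$ in $\mathbb R^{2n}$, (ii) establish the properties of $G$, (iii) find its tangent hyperplanes, and (iv) recover $D$ from them.

For (i), consider finite lists of entries $(x_l,b_l)$ with $x_l\in\mathbb R\setminus\{0\}$ and $b_l\in R$. A *realization at scale $s>0$* is a gamble $\sum_lx_l\mathbb I_{B_l}$ with disjoint $B_l$ and $P(B_l)=sb_l$. By neutrality, either all realizations of a list belong to $D$ or none does. In the former case we call the list desirable. Merging entries $(x,b)$ and $(x,b')$ into $(x,b+b')$ does not affect desirability.

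Neither does exchanging $(kx,b)$ with $(x,kb)$, for a positive integer $k$. For one direction, let $h$ realize the other entries at a small scale $s$, and take $B_1,\dots,B_k$ with probability $sb$ each, all the events involved being disjoint. If the list with $(kx,b)$ is desirable, then every $h+kx\mathbb I_{B_l}$ belongs to $D$. So does their average, which realizes the list with $(x,kb)$.

For the other direction, take realizations $h_1,\dots,h_k$ of the other entries at scale $s$ and an event $B$ with probability $skb$, again on disjoint events. If the list with $(x,kb)$ is desirable, then every $h_l+x\mathbb I_B$ belongs to $D$. So does their sum, which realizes the list with $(kx,b)$ at scale $ks$.

Let $G$ be the set of $(u,v)\in R\times R$ for which the list $(1,u),(-1,v)$ is desirable. The exchanges and mergers above show that
$$f\in D\Leftrightarrow\big(P(f^+),P(f^-)\big)\in G\quad\text{for rational-valued }f.\tag{2}$$

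For (ii), let $u,v,w,w'\in R$ and $t\in\mathbb T$, and write $t(u,v):=(tu,tv)$. We have:

- (G1) $G$ is closed under addition and positive scaling.
- (G2) If $(u,v+w)\in G$, then $(u+w',v)\in G$. Also, $(u,0)\in G$ if $u\ne0$.
- (G3) If $(u+w,v+w)\in G$, then $(u,v)\in G$. In particular, $(w,w)\notin G$.
- (G4) If $(u,v)\in G$ and $t(u,v)\in R\times R$, then $t(u,v)\in G$.

Here (G1) follows by adding disjointly supported realizations, (G2) from $\mathscr L_{>0}\subseteq D$, and (G4) from neutrality. For (G3), average two realizations of the form $h+\mathbb I_B-\mathbb I_{B'}$ and $h-\mathbb I_B+\mathbb I_{B'}$, where $P(B)=P(B')=sw$.

Let $O:=\operatorname{int}R\times\operatorname{int}R$. For non-zero $v\in R$, the vectors $tv$ with $t$ near $\mathbf 1$ fill a neighbourhood of $v$, which meets $\operatorname{int}R$. Hence:

- (G5) If one of $u,v$ lies in $\operatorname{int}R$ and the other is non-zero, then $t(u,v)\in O$ for some $t$.

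Since $D\ne\mathscr L_{>0}$, it contains a gamble with a negative value. Rounding its values up slightly to rationals gives $(u,v)\in G$ with $v\ne0$. By (G2), (G5) and (G4) we may assume that $(u,v)\in O$. Then (G2) shows that $G$ includes the non-empty open set $(u+\operatorname{int}R)\times(\operatorname{int}R\cap(v-\operatorname{int}R))$. So the closure $\overline G$ is a convex cone, and it has the same non-empty interior as $G$.

For (iii), call a boundary point of $\overline G$ *smooth* if it has only one supporting hyperplane. Smooth points are dense in the boundary. Indeed, the boundary is locally the graph of a convex function, and such a function is differentiable on a dense set [14, Theorem 25.5].

Let $z=(u,v)\in O$ be smooth, and let $\ell(u',v')=\sum_i(\varphi_iu'_i-\psi_iv'_i)$ be a non-zero linear functional with $\ell\ge0$ on $\overline G$ and $\ell(z)=0$. There is an open neighbourhood $U$ of $z$ such that $tU\subseteq O$ for all $t$ near $\mathbf 1$. For these $t$, (G4) gives $t(\overline G\cap U)\subseteq\overline G$. The linear function $t\mapsto\ell(tz)$ thus has a local minimum of $0$ at $\mathbf 1$, so it vanishes identically.

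It follows that $z'\mapsto\ell(tz')$ vanishes at $z$ and is non-negative on $\overline G\cap U$, and by convexity on all of $\overline G$. By smoothness it is a multiple of $\ell$. As this holds for all $t$ near $\mathbf 1$, only one pair $(\varphi_i,\psi_i)$ can be non-zero.

From $\ell(z)=0$ and $(u,0)\in G$ we infer that $\varphi_i>0$. We may thus take $\ell(u',v')=u'_i-c_iv'_i$. Here $c_i$ is the minimum of $u'_i/v'_i$ over $\overline G\cap O$, so it depends only on $i$. Applying (G3) to points of $G$ that tend to $z$, we find $z-(w,w)\in\overline G$ for small non-zero $w\in R$. Hence $(c_i-1)w_i\ge0$, so $c_i\ge1$. We put $c_i:=0$ for each index that arises from no smooth point in $O$. Every $(u',v')\in G$ then satisfies $u'_i\ge c_iv'_i$ for all $i$.

For (iv), note that $O\setminus\overline G\neq\emptyset$. Otherwise the open set $O$ would lie in $G$, contrary to (G3). Take any $x\in O\setminus\overline G$ and an open ball in $G$. The open segments from $x$ to points of this ball form an open subset of $O$ that meets the boundary of $\overline G$. One of these segments therefore contains a smooth point. The functional $\ell$ at that point is positive on the ball, so $\ell(x)<0$. This shows that $c\neq0$ and that
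$$\overline G\cap O=\{(u,v)\in O:u_i\ge c_iv_i\text{ for all }i\}.$$

Points of $O$ that satisfy all these inequalities strictly are interior to $\overline G$, so they belong to $G$. The same holds for any $(u,v)\in R\times R$ that satisfies them strictly. To see this, add a small $w\in\operatorname{int}R$ to $v$, move $(u,v+w)$ into $O$ by (G5), and return by (G4) and (G2). Equation (2) now gives both inclusions of the theorem for rational-valued gambles. The first extends to all gambles by approximation from below, and the second by approximation from above.

Finally, a non-degenerate $K$ has $D_K\neq\mathscr L_{>0}$, and Theorem 6 lets us apply the inclusions to $D_K$. The formula for $\underline P_K$ follows because, for $c_i\geq1$, the map $a\mapsto P_i((f-a)^+)-c_iP_i((f-a)^-)$ is continuous and strictly decreasing. If $K$ is calibrated by $H$ and $a$, then $\mathbb I_H-a+\varepsilon\in D_K$ for all $\varepsilon>0$. Each expert's gain–loss ratio for this gamble tends to $1$ as $\varepsilon\to0$, so every $c_i\le1$. ∎

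We record two consequences for a non-degenerate $K$ that preserves epistemic independence. Let $\kappa:=\max_ic_i$. For non-negative gambles $g$ and $h$ we have $(g-h)^-\le h$, and therefore
$$P_i(g)>\kappa P_i(h)\text{ for all }i\quad\Rightarrow\quad g-h\in D_K.\tag{3}$$
Applying this to multiples of indicators gives, for all $Q\in\mathscr M(D_K)$, all events $C$ and all non-null events $B$,
$$Q(C)\le\kappa\,Q(B)\max_i\frac{P_i(C)}{P_i(B)}.\tag{4}$$
Taking $B=\Omega$ shows that $Q$ is countably additive and atomless. Taking $C=\Omega$ shows that non-null events have positive lower probability. Note that $\mathscr M(D)\subseteq\mathscr M(D_K)$ for every $D\in\mathbf D(K)$.

**Proof [Proof of Theorem 9]** Let $\mathbf f$ and $\mathbf f'$ satisfy Equation (1) with factor $\tau\in\mathbb T$, and consider an instance of $\Gamma$ given by $t$ and the $Z_i$. On each cell $\{\mathbf f'=y\}$ with $y\ne0$, define $Z_i'$ as the conditional expectation $P_i(Z_i\mid\mathbf f=y)$. Elsewhere give it any value in $\Gamma_i$. With $t':=t/\tau$ we obtain an instance for which $t'_iP_i(Z'_{ij}f'_l)=t_iP_i(Z_{ij}f_l)$ for all $i,j,l$. So if some instance misses $[\mathbf f]$, then some instance misses $[\mathbf f']$. By symmetry and Theorem 6, $K_\Gamma$ preserves epistemic independence, and this property passes to intersections.

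For the converse, fix any $[\mathbf f]\notin K$ with $\mathbf f=(f_1,\dots,f_k)$. We will find a template $\Gamma$ such that $[\mathbf f]\notin K_\Gamma$ and, for every instance of $\Gamma$,
$$\text{every }A\in K\text{ contains some }g\text{ with }\sum_it_iP_i(Z_{ij}g)\ge0\text{ for all }j.\tag{5}$$
This suffices. The intersection $K'$ of all the resulting $K_\Gamma$ is included in $K$, and Equation (5) gives $A+\varepsilon\in K'$ for all $A\in K$ and $\varepsilon>0$.

*Case (a).* Let $y$ range over the values of $\mathbf f$ on its cells, and put $m_y:=P(\mathbf f=y)$, with components $m_{yi}$. Let $\iota_i$ be the $i$th unit vector. For $0<\delta<1/n$, the vectors $a_i^\delta:=(1-n\delta)\iota_i+\delta\mathbf 1$ lie in $\mathbb T$ and sum to $\mathbf 1$. By separation there are $s_\delta>0$ and disjoint events with
$$P(B^\delta_{iy})=s_\delta\,a^\delta_i\,m_y.$$

The tuple $\mathbf f^\delta:=\sum_{i,y}y\mathbb I_{B^\delta_{iy}}$ satisfies $\mathbf f^\delta\simeq\mathbf f$. By Theorem 6, some $D^\delta\in\mathbf D(K)$ misses $[\mathbf f^\delta]$. Choose $Q_j^\delta\in\mathscr M(D^\delta)$ with $Q^\delta_j(f^\delta_j)\le0$. Using Equation (4), multiply it by a positive constant so that $\sum_{i,y}Q_j^\delta(B^\delta_{iy})=1$.

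The numbers $z^\delta_{iyj}:=Q^\delta_j(B^\delta_{iy})/m_{yi}$ are bounded. From now on, let $\delta\to0$ along a sequence on which they converge, with limits $z_{iyj}$. Put $z_{iy}:=(z_{iy1},\dots,z_{iyk})$, and let $\Gamma_i$ be the set of all $z_{iy}$.

This is a template. For each $j$ we have $\sum_{i,y}m_{yi}z_{iyj}=1$, so some $z_{iyj}$ is positive. The ratio $P(B^\delta_{iy})/P(B^\delta_{iy'})=m_y/m_{y'}$ does not depend on $\delta$, so Equation (4) gives $z_{iy'j}>0$ for all $y'$. Moreover, the instance with $t=\mathbf 1$ and $Z_i=z_{iy}$ on $\{\mathbf f=y\}$ satisfies $\sum_iP_i(Z_{ij}f_j)=\lim Q^\delta_j(f^\delta_j)\le0$ for each $j$. Hence $[\mathbf f]\notin K_\Gamma$.

To prove Equation (5), take any instance and any $[\mathbf g]\in K$. Write $Z_i=\sum_y\lambda_{iy}z_{iy}$, with non-negative gambles $\lambda_{iy}$ such that $\sum_y\lambda_{iy}=1$. For each value $x$ of $\mathbf g$ on a cell, let
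$$\alpha_{iyx}:=t_iP_i(\lambda_{iy}\mathbb I_{\{\mathbf g=x\}})/m_{yi}.$$
Scaling $t$ by a positive constant leaves the instance unchanged, so we may assume that $\sum_x\alpha_{iyx}\le\frac12$ for all $i$ and $y$. For each $x$, consider the linear system
$$\sum_i\beta^\delta_{ix}\;a_i^\delta\sum_y\alpha_{iyx}m_y=t\,P(\mathbf g=x)$$
in the $n$ real unknowns $\beta^\delta_{ix}$. Its matrix tends to the invertible diagonal matrix with entries $t_iP_i(\mathbf g=x)$. So it has a solution for small $\delta$, and $\beta^\delta_{ix}\to1$.

Apply Theorem 2 to the $P_i$ and the $Q_j^\delta$ together. For small $\delta$ it gives disjoint events $B^\delta_{iyx}\subseteq B^\delta_{iy}$, each carrying the fraction $\beta^\delta_{ix}\alpha_{iyx}$ of $B^\delta_{iy}$ under all these measures. By the linear system, $\mathbf g^\delta:=\sum_{i,y,x}x\mathbb I_{B^\delta_{iyx}}$ satisfies $\mathbf g^\delta\simeq\mathbf g$. Hence $[\mathbf g^\delta]\in K$, and some $g^\delta_l$ belongs to $D^\delta$. Pass to a subsequence on which $l$ is constant. Then for every $j$,
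$$0\le Q^\delta_j(g_l^\delta)=\sum_{i,y,x}\beta^\delta_{ix}\alpha_{iyx}m_{yi}z^\delta_{iyj}x_l\longrightarrow\sum_it_iP_i(Z_{ij}g_l).$$

*Case (b).* Now $\kappa=1$, so by Equation (3), $D_K$ contains every $g$ with $P(g)\in\mathbb T$. Choose $D\in\mathbf D(K)$ that misses $[\mathbf f]$, and $Q_j\in\mathscr M(D)$ with $Q_j(f_j)\le0$. Then $Q_j(g)\ge0$ whenever $P(g)\ge0$. Since $P$ maps $\mathscr L$ onto $\mathbb R^n$, it follows that $Q_j=\sum_iw_{ij}P_i$ with $w_{ij}\ge0$ and $\sum_iw_{ij}=1$. The sets $\Gamma_i:=\{(w_{i1},\dots,w_{ik})\}$ form a linear template with $[\mathbf f]\notin K_\Gamma$, and Equation (5) holds for $t=\mathbf 1$.

Suppose that it holds for some $t$. Take $Z$ and $\Lambda$ from Lemma 15(iii). By Lemma 15(i), for every $e$ in a fixed neighbourhood of $\frac12\mathbf 1$, some event $E$ cuts $Z$ in proportion $e$. Let $A\in K$ and $\varepsilon>0$. Since $\Lambda P(g)+\varepsilon-g\in D_K$ for all $g$, the set $\{\Lambda P(g)+\varepsilon:g\in A\}$ belongs to $K$. So does its product with $\mathbb I_E$, whose members have expectation vectors $e(P(g)+\varepsilon\mathbf 1)$.

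Apply Equation (5) to this last set and let $\varepsilon\to0$. Since $A$ is finite, we obtain Equation (5) for $et$, and hence for $2et$. The vectors $2e$ fill a neighbourhood of $\mathbf 1$, and every element of $\mathbb T$ is a finite product of such vectors. So Equation (5) holds for all $t$. ∎

**Proof [Proof of Theorem 10]** The first claim holds because each $D_c$ is neutral and $\mathbb I_{E_f}f\simeq f$.

For the second, note that gamble-wise independence also applies to tuples with repeated entries, with one event for each entry. Indeed, we can delete zeros and scale the remaining entries to be distinct without affecting membership of $K$.

For a finite $B\notin K$, put $D_B:=\{f:B\cup\{f\}\in K\}$. This is the intersection of the members of $\mathbf D(K)$ that miss $B$, so it is coherent and includes $D_K$. We claim that it is neutral when $B=\{g_1,\dots,g_k\}$ consists of rich gambles.

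Let $f\simeq f'$. Choose a partition $E_0,\dots,E_k$ whose members cut, in proportion $1/(k+1)$, the variable made up of $f$, $f'$ and witnesses for $\Omega$ and for the cells of the $g_j$. The variable $Z$ that equals $0$ on $E_0$ and $(j,g_j)$ on $E_j$ is rich. Let $\Pi(h)$ say that $\{\mathbb I_{E_1}g_1,\dots,\mathbb I_{E_k}g_k,h\}\in K$. Gamble-wise independence, with the sure event for the first $k$ entries, shows that $\Pi$ satisfies the hypothesis of Lemma 16. The claim follows from
$$f\in D_B\Leftrightarrow\Pi(\mathbb I_{E_0}f)\Leftrightarrow\Pi(\mathbb I_{E_0}f')\Leftrightarrow f'\in D_B.$$

Now let $A\notin K$ consist of rich gambles; the set $\{-1\}$ is an example. By Zorn's lemma, $A$ lies in a maximal set $N$ of rich gambles with no finite subset in $K$. Let $D$ be the union of the $D_B$ over all finite $B\subseteq N$. This union is directed, so $D$ is coherent and neutral, and it includes $D_K$. It misses $N$, and by maximality it contains every rich gamble outside $N$. So $D$ misses $A$ and meets every member of $K$ that consists of rich gambles.

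Let $K'$ be represented by all the sets $D$ obtained in this way. Then $D_K\subseteq D_{K'}$, and $K$ and $K'$ contain the same sets of rich gambles.

Since $K$ preserves epistemic independence, Equation (3) applies. Together with Lemma 15(ii), it gives for every $f$ and $\varepsilon>0$ a rich modification $\tilde f$ of $f+\varepsilon$ such that both $\tilde f-f$ and $f+2\varepsilon-\tilde f$ belong to $D_K$. If $A$ belongs to one of $K$ and $K'$, then $\{\tilde f:f\in A\}$ belongs to both, and hence so does $A+2\varepsilon$. Thus $K\approx K'$.

By Theorem 7, each representing $D$ has a threshold vector $c$ with $D_c\subseteq D$ and $D+\varepsilon\subseteq D_c$ for all $\varepsilon>0$. Therefore $K'\approx\bigcap_cK_{D_c}$. If $K$ is calibrated, each $D_c$ contains $\mathbb I_H-a+\varepsilon$ for all $\varepsilon>0$, which forces $c\in\{0,1\}^n$ as before. ∎

**Proof [Proof of Proposition 12]** Fix $F$ with $0<Q(F)<1$, and let $P(B)=P(B')$. Let $E$ cut $(\mathbb I_B,\mathbb I_{B'},\mathbb I_F)$ in proportion $\frac12$. Then so does $E':=(E\cap F)\cup(E^c\cap F^c)$. Intersecting with $F$ gives $Q(E')=Q(E)$, and intersecting with $F^c$ gives $Q(E')=Q(E^c)$. Hence $Q(E)=\frac12$. The event $B'':=(B\cap E)\cup(B'\cap E^c)$ is unanimously independent of $E$, so
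$$Q(B)=2Q(B''\cap E)=Q(B'')=2Q(B''\cap E^c)=Q(B').$$

Thus $Q(B)$ depends only on $P(B)$. By splitting $B$ into parts of equal probability, we find that $P(C)=\lambda P(B)$ implies $Q(C)=\lambda Q(B)$ for rational $\lambda\in[0,1]$. Nested subevents and monotonicity extend this to all $\lambda\in[0,1]$.

Given a gamble $0\le g\le1$, form an event that takes the fraction $y$ of each cell $\{g=y\}$ under $P$. Its probabilities under $P$ and $Q$ are $P(g)$ and $Q(g)$. So $Q(g)$ depends only on $P(g)$. Comparing $\frac12+\eta f$ with $\frac12$ for small $\eta>0$, we see that $P(f)=0$ implies $Q(f)=0$. Therefore $Q=\sum_iw_iP_i$ for real $w_i$ with sum $1$.

For $e$ and $b$ near $\frac12\mathbf 1$, the map $\Lambda$ of Lemma 15(iii) sends $eb$, $e(\mathbf 1-b)$, $(\mathbf 1-e)b$ and $(\mathbf 1-e)(\mathbf 1-b)$ to non-negative gambles with sum $1$. By Theorem 2 there are unanimously independent events with probabilities $e$ and $b$. Hence
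$$\sum_iw_ie_ib_i=\Big(\sum_iw_ie_i\Big)\Big(\sum_iw_ib_i\Big)$$
on an open set. Comparing coefficients gives $w_i=w_i^2$, so exactly one $w_i$ equals $1$ and the others vanish. ∎

**Proof [Proof of Theorem 11]** In the setting of Definition 5, $P_i(\sum_G\mathbb I_Gf_G)=\sum_GP_i(G)P_i(f_G)\le\max_EP_i(f_E)$. So $K_S$ contains the required sets for every $\varepsilon>0$, and therefore so does every $K\approx K_S$.

Conversely, let $K$ preserve S-independence, and take $D\in\mathbf D(K)$ and $Q\in\mathscr M(D)$. Let $E$ and $F$ be unanimously independent, and put $\gamma:=Q(E\cap F)-Q(E)Q(F)$. For either sign in $f:=\pm(\mathbb I_F-Q(F))$, the choice $f_E:=0$ and $f_{E^c}:=f$ gives $\{\mathbb I_Ef+\varepsilon,-\mathbb I_{E^c}f+\varepsilon\}\in K$. Both members have $Q$-expectation $\pm\gamma+\varepsilon$, and one belongs to $D$. As $\varepsilon>0$ is arbitrary, $\gamma=0$.

By non-degeneracy, $Q$ is not $\{0,1\}$-valued. Proposition 12 shows that the convex set $\mathscr M(D)$ lies in $\{P_1,\dots,P_n\}$, so it is a singleton $\{P_i\}$. Then $\{f:P_i(f)>0\}\subseteq D\subseteq\{f:P_i(f)\ge0\}$. Let $S$ collect these indices as $D$ ranges over $\mathbf D(K)$. Theorem 3 gives $K\approx K_S$. ∎

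**Proof [Proof of Theorem 13]** The first claim follows from the opening paragraphs of the proofs of Theorems 9, 10 and 11. These do not use atomlessness or linear independence. The argument for templates uses only the distributions of the two tuples, which may live on different spaces, so it also gives commutation with marginalization. For $D_c$ and $K_S$, commutation is immediate.

For the converse, fix a separated panel. For a variable $Y$, let $p_Y$ be the profile of its distributions on its non-null values. Declare that $\{f(Y):f\in A\}\in K$ if and only if $A\in\Phi(p_Y)$. Any two variables are functions of their pair, so commutation with marginalization makes $K$ well defined. Each coherence axiom involves only finitely many gambles, so $K$ is coherent. It is non-degenerate and preserves the same concept as $\Phi$. By Theorem 9(a), 10 or 11, there is a rule $\Phi'$ of the stated form such that $\Phi(p_Y)\approx\Phi'(p_Y)$ for all $Y$.

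Now let $p$ be any profile on a finite set $\mathscr X$. Let $p^s$ be the profile on $\mathscr X\cup\{*\}$ with masses $sp_i(x)$ and $1-s$. By separation, we can fix $s\in(0,1)$ so small that $p^s$ is some $p_Y$. Write $A^0$ for the result of extending the gambles in $A$ by $0$ at $*$. We claim that for $\Psi\in\{\Phi,\Phi'\}$ and all $\eta>0$,
$$A\in\Psi(p)\Rightarrow A^0+\eta\in\Psi(p^s)\quad\text{and}\quad A^0\in\Psi(p^s)\Rightarrow A+\eta\in\Psi(p).\tag{6}$$

To prove this, consider the profile $\hat p$ on $\{0,1\}\times\mathscr X$ in which each expert combines $p_i$ with an independent coin, the event $E:=\{1\}\times\mathscr X$ having probability $s$. Both $p$ and $p^s$ are marginals of $\hat p$, and $A^0$ corresponds to $\{\mathbb I_Ef:f\in A\}$. So Equation (6) is immediate if $\Psi$ preserves epistemic independence, which covers the first two concepts.

For S-independence, let $D\in\mathbf D(\Psi(\hat p))$. As in the proof of Theorem 11, every $Q\in\mathscr M(D)$ makes the two coordinates independent. Also $Q(E)=s$, because the coin's profile is some $p_Y$, on which $\Psi$ agrees with $K_S$ up to infinitesimals. Hence $\underline P_D(\mathbb I_Ef)=s\underline P_D(f)$ for all $f$ on $\mathscr X$, and Equation (6) follows from Theorem 3.

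By Equation (4) or Theorem 11, the event $\mathscr X$ has positive lower probability under $\Phi(p^s)$, and hence under $\Phi'(p^s)$. Given $\varepsilon>0$, choose $\eta>0$ such that $\varepsilon\mathbb I_{\mathscr X}-2\eta$ is desirable under both. Then
$$\begin{aligned}A\in\Phi(p)&\Rightarrow A^0+\eta\in\Phi(p^s)\Rightarrow A^0+2\eta\in\Phi'(p^s)\\&\Rightarrow(A+\varepsilon)^0\in\Phi'(p^s)\Rightarrow A+2\varepsilon\in\Phi'(p).\end{aligned}$$
The same holds with $\Phi$ and $\Phi'$ exchanged, so $\Phi(p)\approx\Phi'(p)$. ∎

**Proof [Proof of Corollary 14]** Fix $m\ge3$, and let $V$ be the set of triples $(i,a,b)$ of positive integers with $i\le n$ and $a,b\le m$. The triples with given $i$ and $a$ form a *block* of expert $i$. For a profile $p$ indexed by $V$, let $K_i(p)$ be represented by the $m$ sets $\{f:(\forall b)\,p_{iab}(f)>0\}$.

Then $\Psi(p):=\Phi(K_1(p),\dots,K_n(p))$ is a rule for the precise experts in $V$. It commutes with marginalization and preserves gamble-wise independence. It returns the fair coin when all experts report it, so it is non-degenerate. By Theorem 13, $\Psi$ is given up to infinitesimals by a set of threshold vectors, and the fair coin forces their entries to be $0$ or $1$. Let $\Delta$ be the family of their coalitions. We may close $\Delta$ under non-empty subsets, since this does not change the formula.

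We will use the following test. Take linearly independent strictly positive mass functions $q_u$, and gambles $f_u$ with $q_u(f_u)=-m$ and $q_{u'}(f_u)=1$ for $u'\ne u$. Put $A_U:=\{f_u:u\in U\}$. If $p_v=q_{\phi(v)}$ for all $v\in V$, then
$$A_U\notin\Psi(p)\Leftrightarrow U\subseteq\phi(C)\text{ for some }C\in\Delta.$$
Infinitesimals do not matter here, because none of the expectations is zero.

First take $\phi$ injective. Permuting the blocks of an expert, or the members of a block, changes no $K_i(p)$. By the test, $\Delta$ is invariant under these permutations.

Next take $\phi(i,a,b):=(\sigma_i(a),b)$ for arbitrary permutations $\sigma_i$. All the $K_i(p)$ are then equal, and so they equal $\Psi(p)$. By the test, the first coordinate of $\phi$ is constant on each coalition. Since the $\sigma_i$ are arbitrary, each coalition lies in a single block. Thus there are numbers $r_i\geq0$ such that $\Delta$ consists of the non-empty subsets of size at most $r_i$ of the blocks of each expert $i$.

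Suppose that $1\le r_i\le m-2$. Put $p_{i1b}:=q_b$ for $b<m$, put $p_v:=q_1$ for all other $v$, and let $U:=\{1,\dots,m-1\}$. The test gives $A_U\in\Psi(p)$. Now replace $p_{i1m}$ by the average of $q_1,\dots,q_{m-1}$, which changes none of the inputs of $\Phi$. This average gives every member of $A_U$ a negative expectation, and $\{(i,1,m)\}\in\Delta$. So $A_U\notin\Psi(p)$, a contradiction.

Hence $r_i\ge m-1$ for every $i$ in the non-empty set $S_m:=\{i:r_i>0\}$. Padding by repetition, we obtain $\Phi(K_1,\dots,K_n)\approx\bigcap_{i\in S_m}K_i$ whenever each $K_i$ is generated by at most $m$ sets of at most $m-1$ mass functions. Applying this to linearly independent precise inputs shows that $S_m$ does not depend on $m$. Every tuple of finitely generated inputs is covered by some $m$. ∎
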